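\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pb}{\bar{p}}
\newcommand{\qpriv}{q_{\mathrm{priv}}}
\newcommand{\qmon}{q_{\mathrm{mon}}}

\title{Quadratic Bribery Resistance for Erasure-Coded Data Availability Committees\\ with Private Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quadratic Bribery Resistance for Erasure-Coded Committees}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A data availability committee has $N$ nodes, each with stake $p_s$, any $k$ of which can reconstruct the data.
Under the slashing contract of Tas and Boneh, a bribe of order $Np_s$ makes the committee withhold the data.
Rewards are known to raise this price to order $N^2p_s$ when $k=1$, but erasure-coded committees have $k=\Theta(N)$.
We determine, up to constant factors, the best price attainable by any protocol funded by the stake.
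We assume synchronous slots, risk-neutral nodes, a client that is committed to the protocol, and that a constant fraction of the committee must be bribed to block reconstruction.

Suppose the nodes are independent and post no bonds with the briber.
If the briber can see which nodes respond, the best price is $\Theta(N^2p_s/k)$, so erasure coding cancels the benefit of rewards.
If the nodes can exchange private messages and payments with the client, the best price is $\Theta(N^2p_s)$ regardless of $k$.
A three-slot protocol with a deterministic, public contract attains this price in every Nash equilibrium, despite Byzantine nodes.
Conversely, every protocol has a failing equilibrium at that price, even if it hides all actions and payments.
We also find the optimal failure probability, up to constant factors, for every bribe budget, coalition size and bond size.
With unlimited bonds the price is linear again.
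\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many Layer~2 systems keep their data with a data availability committee (DAC) instead of the parent chain.
The data is erasure coded across $N$ nodes, so that any $k$ of them can reconstruct it and each stores about a $1/k$ fraction~\cite{validium}.
Storage is efficient when $k$ is a constant fraction of $N$.
The nodes are staked, and the system is as secure as it is expensive to bribe them into withholding the data.

Tas and Boneh~\cite{tasboneh} designed and analyzed a slashing contract for this setting.
A client that gets no answer challenges the committee on chain, and the nodes that do not post their share, or \emph{clue}, are slashed.
Let $p_s$ be the stake of a node and $p_w$ the cost of posting a clue.
If $f$ nodes are Byzantine, another $M=N-f-k+1$ must be bribed.
Tas and Boneh show that a total bribe $p_0$ makes a query to risk-neutral nodes fail with probability
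\begin{equation}
\label{eq:tb}
\min\Bigl\{1,\ \frac{p_0}{M(p_s-p_w)}\Bigr\}.
\end{equation}
They prove that this is optimal within a class of symmetric one-shot contracts that pay no rewards.
In their model, the adversary monitors the nodes and an accepted bribe is binding.

This leaves the underlying question open: \emph{how much security can a given stake buy, if the protocol is arbitrary?}
There is reason to hope for much more than~\eqref{eq:tb}.
When $k=1$, the contract can award the stake of all silent nodes to a lone responder.
Each node must then be paid about $Np_s$ for its silence, and an attack costs about $N^2p_s$~\cite{chainlink,alerting}.
This argument breaks down for large $k$.
The adversary can allow $k-1$ nodes to respond, after which a defector is one responder among $k$, with a claim to only $Np_s/k$ coins.

\paragraph{\bf Our results.}
We answer the question up to constant factors whenever $M=\Omega(N)$ and $p_w\le p_s/2$.
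This includes the usual choice $f\approx k\approx N/3$.
Protocols may be interactive, randomized and asymmetric, and may redistribute the stake in any way.
Nodes are risk-neutral, slots are synchronous, and the client follows the protocol.
The adversary can coordinate the nodes through private messages, and only its \emph{expected} spending is bounded.
The answer depends on three features of the environment:
\begin{itemize}
\item \emph{Monitoring.} In a \emph{monitored} network the adversary sees who responds. In a \emph{private} network it does not see the messages and payments between a node and the client.
\item \emph{Collusion.} A single operator may run up to $c$ nodes.
\item \emph{Bonds.} A node can lock up to $p_d$ coins with the adversary to back its promise. Unlimited bonds play the role of the binding bribes of~\cite{tasboneh}.
\end{itemize}
Theorem~\ref{thm:main} gives the optimal failure probability for all $p_0$, $c$ and $p_d$ in both networks.
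Table~\ref{tab:summary} shows the main cases.

\begin{table}[t]
\centering
\begin{tabular}{||l|c|c||}
\hline
 & \ Monitored network \ & \ Private network \ \\
\hline\hline
No bonds, independent nodes & $\Theta(N^2p_s/k)$ & $\Theta(N^2p_s)$ \\
\hline
No bonds, up to $c$ nodes per operator \ & $\Theta(N^2p_s/(k+c))$ & $\Theta(N^2p_s/c)$ \\
\hline
Unlimited bonds & $\Theta(Np_s)$ & $\Theta(Np_s)$ \\
\hline
\end{tabular}
\medskip
\caption{Expected bribe needed to make the best protocol fail with probability $1/2$, for risk-neutral nodes, a committed client, $M=\Omega(N)$ and $p_w\le p_s/2$.}
\label{tab:summary}
\end{table}

In the first row, the price in a monitored network is the total stake times the storage redundancy $N/k$.
Thus no reward scheme gives a constant-rate code more than linear security there.
Our main contribution is a protocol for private networks that removes the dependence on $k$.
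It replaces $M$ by $\Omega(M^2)$ in~\eqref{eq:tb}, with the same stake and the same storage.
We also show that further secrecy cannot improve the order of the price.

\paragraph{\bf The bounty protocol.}
The protocol uses stake that the contract of~\cite{tasboneh} would burn.
\begin{itemize}
\item \emph{Slot 1:} The nodes are challenged as in~\cite{tasboneh}. If fewer than $k$ respond, part of the slashed stake becomes a bounty $R=\Theta(Np_s)$ for publishing the answer.
\item \emph{Slot 2:} Each node may send its clue to the client in private, for an arbitrarily small fee. It attaches a \emph{bid}, which limits its influence on the outcome.
\item \emph{Slot 3:} The client caps the largest bids and runs a lottery weighted by the capped bids. If there is a winner, the client publishes the answer and the winner receives the whole bounty. Otherwise the client discards the clues.
\end{itemize}
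Privacy alone would not suffice.
If the client published as soon as it had $k$ clues, the adversary could arrange for exactly $k-1$ responses, and the outcome would expose any defection.
It would need to run this test only occasionally, as in Rahman's contracts with secret recommendations~\cite{rahman}.
Our lottery therefore responds smoothly to each bid, \emph{whatever the other nodes do}.
Raising a bid by $\delta$ puts only an $O(\delta)$ fraction of the node's expected bribe at risk.
Yet while the attack is likely to succeed, $\Omega(N)$ nodes can each gain $\Omega(\delta R)$ by such a raise.
Each of them must be paid $\Omega(R)$ to refrain.

The client must be committed to the lottery, which can require it to leave a decodable answer unused.
This is a stronger assumption than the rational client of~\cite{tasboneh}, and we return to it in Section~\ref{sec:discussion}.

\paragraph{\bf Earlier work.}
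Quadratic staking was proposed in the Chainlink~2.0 whitepaper~\cite{chainlink}.
Mouallem et al.~\cite{alerting} formalize it and give asymptotically optimal protocols.
Both works concern alerts, where one response suffices.
The quadratic ceiling in~\cite{alerting} uses bribes conditioned on each node's action, whereas ours needs only the final outcome.
For $k$-of-$N$ tasks, Marsh and Ranchal-Pedrosa~\cite{slack} find the optimal externally funded bounty when the shares are public and there are no deposits.
The loss that it imposes on a withholding coalition is at most the bounty plus forgone fees.
We know of no earlier protocol with a super-linear price for $k=\Theta(N)$.

It is well understood that an agent with little influence on an outcome is expensive to motivate through that outcome~\cite{pivotal,agency}.
Noise has been used on this principle to protect whistleblowers~\cite{chassang} and to hinder vote buying~\cite{braun,bprivacy}.
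Our smoothness condition is a one-sided form of differential privacy, whose use in mechanism design goes back to~\cite{mcsherry,nissim}.
What is new here is a lottery that stays smooth across a hard decoding threshold and pays the bounty only on success, while giving $\Omega(N)$ nodes an incentive on the scale of the entire bounty.

Our attack on arbitrary protocols adapts Groves transfers~\cite{groves} and Mezzetti's device of asking agents for their realized payoffs~\cite{mezzetti}.
Collusion enforced by deposits is studied by Zhang et al.~\cite{outofband}, whose attack proceeds only if enough nodes join, and by Kelkar et al.~\cite{omerta}, who also consider bounded deposits.
We use both ideas in our treatment of bonds.

\paragraph{\bf Evaluation.}
For the committee considered in~\cite{tasboneh}, with $300{,}000$ nodes staking $32$~ETH each, a failure probability of $0.1\%$ costs about $3.2\cdot10^3$~ETH under their contract.
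With independent nodes and no bonds, it costs at most $7.7\cdot10^4$~ETH under any protocol in a monitored network.
It costs at least $5.3\cdot10^6$~ETH under the bounty protocol in a private network.

\section{Model}
\label{sec:model}

\paragraph{Notation.}
We write $[N]=\{1,\dots,N\}$, and $\ind[\cdot]$ for the indicator of an event.
Each node holds a verifiable clue, and any $k$ clues determine the verifiable answer to the client's query.
There are $f$ Byzantine nodes and $n=N-f\ge k$ rational nodes.
Each node starts with its stake $p_s$ and with the $p_w<p_s$ coins needed to post a clue.
We set
\[
M=n-k+1,\qquad \pb=p_s-p_w,\qquad W=N(p_s+p_w).
\]

\paragraph{Environment.}
Time is divided into slots.
Each party chooses its messages for a slot without seeing the other messages of that slot, and they arrive before the next slot.
Off-chain messages are free, and the chain is public.
As in the contract sub-game of~\cite{tasboneh}, there is one query, and the game begins when it reaches the contract.
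The client is \emph{committed}: it follows the protocol, and the nodes know this.

The network is \emph{private} if messages and payments between a node and the client are seen only by those two parties.
It is \emph{monitored} if the adversary sees all messages once they arrive.

The rational nodes are partitioned among \emph{operators}.
We identify an operator with its set of nodes $G$, and require $|G|\le c$, where $1\le c\le n$.
An operator sees what its nodes see and controls them jointly.
Nodes that collude through side payments are modeled as one operator.
A protocol may depend on $N,f,k,c$, but not on the partition or on the identities of the Byzantine nodes.

\paragraph{The Adversary.}
The adversary commits to a randomized strategy, which the operators know.
It controls the Byzantine nodes and may know the answer.
The adversary and the operators can exchange private messages before, during and after the protocol.
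These messages are unverifiable, so an operator can lie about its private actions.

Before the protocol starts, each operator $G$ may choose to lock a bond of $p_d$ coins per node.
At the end, the adversary makes a net transfer $b_G$ to $G$, which may depend on everything the adversary has seen, including its own coins.
We require $b_G\ge-|G|p_d$ if $G$ locked its bond, and $b_G\ge0$ otherwise.
Communication is finite and transfers are bounded, so equilibria exist.

\paragraph{Actions, Payoffs, and the Game.}
A party is \emph{silent} if it sends no message while the protocol runs.
Silence is always an available action.

\begin{definition}
\label{def:protocol}
A \emph{DAC protocol} is a game with finitely many slots and messages, in which the contract, the client and any trusted components act by fixed randomized rules.
It ends publicly in \emph{success} or \emph{failure}, and satisfies the following.
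\begin{itemize}
\item[P1.] Node $i$ ends with $w_i\ge0$ coins, and $\sum_{i\in[N]}w_i\le W$.
\item[P2.] Node $i$ learns $w_i$ by the end of the protocol.
\item[P3.] If the adversary and its nodes are silent, and the operators that are not silent hold fewer than $k$ clues in total, then the protocol fails.
\end{itemize}
\end{definition}

P1 says that the protocol puts no new money into the committee, and P3 reflects the decoding threshold.
Nothing other than success or failure has to be public.
In our constructions, success means that the answer, or $k$ clues, appear on chain.

Let $w_G=\sum_{i\in G}w_i$.
Operator $G$ maximizes $\E[w_G+b_G]$, except in Theorem~\ref{thm:averse}, which treats risk aversion.

\paragraph{Security.}
A \emph{$p_0$-attack} consists of a choice of Byzantine nodes, a partition into operators, an adversary, and a Nash equilibrium among the operators in which $\E[\sum_Gb_G]\le p_0$.
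Since the adversary can send private recommendations, this covers correlated behavior.
It also covers every adversary that never pays more than $p_0$.

\begin{definition}
The \emph{optimal failure probability} is the infimum over DAC protocols of the supremum over $p_0$-attacks of the probability of failure.
We denote it by $\qpriv$ in a private network and by $\qmon$ in a monitored network.
\end{definition}

\section{The Bounty Protocol}
\label{sec:protocol}

\begin{table}[t]
\centering
\begin{tabular}{||c|l||}
\hline
\ Parameter \ & \ Meaning \\
\hline\hline
$N,\ n,\ k$ & \ All nodes, rational nodes, and clues needed to decode \\ \hline
$M$ & \ Rational nodes needed to block decoding, $n-k+1$ \\ \hline
$\pb$ & \ Stake minus posting cost, $p_s-p_w$ \\ \hline
$W$ & \ Total funds of the committee, $N(p_s+p_w)$ \\ \hline
$p_0,\ p_d,\ c$ & \ Expected bribe, bond per node, and nodes per operator \ \\ \hline
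$R$ & \ Bounty, $M\pb/2$ \\ \hline
$\delta$ & \ Smallest positive bid \\ \hline
$\kappa$ & \ Sensitivity of the lottery, $2+4(k-1)/M$ \\ \hline
\end{tabular}
\medskip
\caption{Parameters of the model and the protocol.}
\label{tab:params}
\end{table}

Let $R=M\pb/2$ and $\kappa=2+4(k-1)/M$.
Fix any $\epsilon\in(0,\pb]$, and any positive $\delta\le1/(40N)$ such that $1/\delta$ is an integer.
Table~\ref{tab:params} collects the notation.

\paragraph{Slot 1: challenge.}
Each node may post its clue at cost $p_w$.
If at least $k$ do so, the protocol succeeds, and every other node is fined $p_w+\epsilon$.
Otherwise the committee \emph{defaults}, and every node that did not post loses $p_s$.
These are the penalties of~\cite{tasboneh}.
After a default, the contract keeps $R$ of the slashed coins as a bounty and the protocol continues.

\paragraph{Slot 2: bids.}
Each node $i$ may privately send the client its clue and a bid $t_i\in\{\delta,2\delta,\dots,1\}$.
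If it sends several bids, the largest counts.
If it sends no valid clue, then $t_i=0$.
The client privately pays a fee $\delta R$ to every node with $t_i>0$.

\paragraph{Slot 3: lottery.}
Let $T$ be the sum of the $N-k+1$ smallest entries of $t=(t_1,\dots,t_N)$.
The client computes a cap, the capped bids, and their sum:
\[
h=\frac{4T}{M},\qquad \rho_i=\min\{t_i,h\},\qquad \rho=\sum_{i\in[N]}\rho_i .
\]
It then draws $y\in[N]\cup\{\bot\}$ from the distribution
\begin{equation}
\label{eq:lottery}
P_t(\bot)=e^{-\rho},\qquad P_t(i)=\frac{\rho_i}{\rho}\,(1-e^{-\rho}),
\end{equation}
with $P_t(i)=0$ when $\rho=0$.
If $y\ne\bot$, then $T>0$, so at least $k$ bids are positive and the client can decode.
It publishes the answer and names node $y$ as the recipient of the bounty.
If $y=\bot$, it discards the clues and does nothing.
It never reveals the bids.

Anyone else who knows the answer may also publish it in this slot and name a recipient.
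We treat publication as free.
The contract splits $R$ equally among the valid claims.
If there are none, it burns $R$ and the protocol fails.

\medskip
The contract uses no secrets and no randomness, and it releases the bounty only in exchange for the answer.
A node that posts its clue in slot~1 never loses stake.
The client's fees total at most $N\delta R\le R/40$, and can be made as small as desired by lowering $\delta$.
A default takes at least $Mp_s\ge2R$ coins from the nodes, which is more than the bounty and the fees return, so P1 holds.

\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:characterization} states the characterization.
Section~\ref{sec:bounty-analysis} gives the security of the bounty protocol, and Section~\ref{sec:ceiling} gives the matching attack.
Section~\ref{sec:monitored} treats monitored networks.

\subsection{The Optimal Failure Probability}
\label{sec:characterization}

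\begin{theorem}
\label{thm:main}
Fix $\gamma>0$, and suppose that $M\ge\gamma N$ and $p_w\le p_s/2$.
In the model of Section~\ref{sec:model}, with risk-neutral operators and a committed client, for all $p_0,p_d\ge0$ and $1\le c\le n$,
\begin{align*}
\qpriv&=\Theta\left(\min\left\{1,\ \frac{p_0}{Np_s},\ \frac{c\,(p_0+Np_d)}{N^2p_s}\right\}\right),\\
\qmon&=\Theta\left(\min\left\{1,\ \frac{p_0}{Np_s},\ \frac{(k+c)(p_0+Np_d)}{N^2p_s}\right\}\right).
\end{align*}
The implied constants depend only on $\gamma$.
\end{theorem}

Under these hypotheses, $\gamma N\le M\le n\le N$, $\ p_s/2\le\pb\le p_s$, $\ Np_s\le W\le\frac32Np_s$ and $\kappa\le2+4/\gamma$.
The first formula therefore follows from Theorems~\ref{thm:bounty} and~\ref{thm:ceiling} below.
The second follows from Theorems~\ref{thm:ceiling}, \ref{thm:mon-attack} and~\ref{thm:mon-protocol}, since $\max\{k,c\}\ge(k+c)/2$.

\subsection{Analysis of the Bounty Protocol}
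\label{sec:bounty-analysis}

\begin{theorem}
\label{thm:bounty}
Consider a private network with risk-neutral operators and a committed client.
For every $k\le n$ and every $p_0$-attack, the bounty protocol fails with probability
\[
q\le\min\left\{\frac{3p_0}{M\pb},\ \frac{10\,\kappa\,c\,(p_0+np_d)}{M^2\,\pb}\right\}.
\]
\end{theorem}

In particular, the protocol never fails in equilibrium when $p_0=0$.
Whatever the bonds and coalitions, it is within a factor of $3$ of~\eqref{eq:tb}.
It does not need to know $p_0$, $p_d$ or $c$.

The proof rests on three lemmas, and is given in Appendix~\ref{app:bounty}.
The first lemma says that causing a default already has a linear price.
Its proof follows the accounting argument of~\cite{tasboneh}.
Let $D$ be the event that the committee defaults.

\begin{lemma}
\label{lem:default}
Suppose a protocol begins with the challenge slot and imposes no later penalties.
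Suppose that afterwards it pays the nodes at most $\frac{41}{40}R$ in total if $D$ occurs, and nothing otherwise.
Then $R\Pr[D]\le\frac{40}{39}\,p_0$ in every $p_0$-attack, in either network.
\end{lemma}

Call node $i$ \emph{low} at the bid vector $t$ if $t_i\le h/2$ and $t_i<1$.
A low node has something to gain from raising its bid.
It earns the fee if $t_i=0$, and otherwise it has room below the cap.
The second lemma shows that many rational nodes are low unless publication is almost certain.

\begin{lemma}
\label{lem:low}
For every bid vector, either at least $M/2$ rational nodes are low, or $\rho\ge M/2$.
\end{lemma}

The third lemma is the smoothness property.
A raise makes no public outcome much less likely, and it adds weight to the node's own win.

\begin{lemma}
\label{lem:smooth}
Let $t$ be any bid vector with $t_i<1$, and let $t'$ be obtained by adding $\delta$ to $t_i$.
For every $y\in[N]\cup\{\bot\}$,
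\[
P_{t'}(y)\ \ge\ e^{-\kappa\delta}\Bigl(P_t(y)+\delta\,P_t(\bot)\,\ind[\,y=i,\ t_i>0,\ i\text{ is low at }t\,]\Bigr).
\]
\end{lemma}

\begin{remark}
The improvement over~\eqref{eq:tb} does not come from the change of model alone.
Even in a private network without bonds, the contract of~\cite{tasboneh} fails with probability~\eqref{eq:tb}.
With that probability, the adversary offers $\pb$ coins to each of $M$ nodes, payable if the node posts nothing on chain.
It is an equilibrium for these nodes to withhold and for the other $k-1$ rational nodes to post.
\end{remark}

A large prize with a small probability is worth less to a risk-averse node, but so is a large bribe.
For the utilities considered in~\cite{tasboneh}, a constant failure probability still has a quadratic price.

\begin{theorem}
\label{thm:averse}
Consider a private network with a committed client, $c=1$ and $p_d=0$.
Suppose each rational node maximizes $\E[(w_i+b_i)^\nu]$ for some $\nu\in(0,1]$.
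In every $p_0$-attack, the bounty protocol fails with probability
\[
q\le e^{-M/2}+\frac{8\kappa n}{\nu M}\left(\frac{W+p_0}{nR}\right)^{\nu}.
\]
\end{theorem}

For fixed $\nu$, $M=\Omega(N)$ and $p_w\le p_s/2$, this bound tends to zero as $N$ grows whenever $p_0=o(N^2p_s)$.

\subsection{A Quadratic Attack on Every Protocol}
\label{sec:ceiling}

Since hiding the responses gains a factor of $k$, one might try to gain more by also hiding the rewards, or by using many rounds of secret interaction.
The next theorem rules this out.

\begin{theorem}
\label{thm:ceiling}
For risk-neutral operators and every DAC protocol, in either network, there is a $p_0$-attack with failure probability at least
\[
\frac12\min\left\{1,\ \frac{p_0}{2W},\ \frac{c\,(p_0+np_d)}{12\,nW}\right\}.
\]
The only output of the protocol that the adversary uses is whether it failed.
\end{theorem}

The adversary does not try to find out who defected.
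After the protocol, it asks each operator how much it earned.
It then pays each operator the reported earnings of all the \emph{others}, plus a bonus for failure.
A report does not affect the reporter's own payment, so truthful reports are (weakly) optimal.
All operators now have the same objective, and a reward that moves coins between them has no effect.
The proof is in Appendix~\ref{app:attacks}.

\subsection{Monitored Networks}
\label{sec:monitored}

When silence can be verified, a much cheaper attack is available.
The adversary offers $2W/k$ per node for silence.
The protocol has only $W$ coins, so it can outbid this offer for at most $k/2$ nodes on average.

\begin{theorem}
\label{thm:mon-attack}
For risk-neutral operators and every DAC protocol in a monitored network, there is a $p_0$-attack with failure probability at least
\[
\frac12\min\left\{1,\ \frac{p_0}{2W},\ \frac{k\,(p_0+np_d)}{4\,nW}\right\}.
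\]
\end{theorem}

A threshold version of the reward sharing in~\cite{alerting} matches these attacks.
The \emph{sharing protocol} begins with the challenge slot.
After a default, the nodes have one more slot to send their clues to the client.
If $j$ of them do, the client has the contract pay each of them $R/\max\{j,k+c\}$.
The client publishes the answer if $j\ge k$, and the protocol fails otherwise.

\begin{theorem}
\label{thm:mon-protocol}
Consider a monitored network with risk-neutral operators and a committed client.
In every $p_0$-attack, the sharing protocol fails with probability
\[
q\le\min\left\{\frac{3p_0}{M\pb},\ \frac{2(k+c)(p_0+np_d)}{M^2\,\pb}\right\}.
\]
\end{theorem}

Theorems~\ref{thm:mon-attack} and~\ref{thm:mon-protocol} are proved in Appendices~\ref{app:attacks} and~\ref{app:sharing}.

\section{Evaluation}
\label{sec:evaluation}

We use the parameters of~\cite{tasboneh}: $N=300{,}000$, $p_s=32$~ETH, $p_w=0.0226$~ETH and $f=k-1=M=N/3$.
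Then $\kappa=6$ and $R\approx1.6\cdot10^6$~ETH.
With $\delta=2^{-34}$, each fee is about $10^{-4}$~ETH.
The fees total less than $28$~ETH, which is below the stake of one node.

Table~\ref{tab:eval} lists the expected bribe needed for a failure probability of $10^{-3}$.
The third row follows from Theorem~\ref{thm:bounty}.
The second and fourth rows come from running the two basic attacks of Appendix~\ref{app:attacks} with probability $2\cdot10^{-3}$.
These attacks cost at most $2nW/k$ and $3nW$ respectively.

\begin{table}[h]
\centering
\begin{tabular}{||l|l|c||}
\hline
\ Protocol & \ Network & \ Expected bribe (ETH) \ \\
\hline\hline
\ Contract of~\cite{tasboneh} \ & \ either & $\approx3.2\cdot10^3$ \\ \hline
\ Any protocol & \ monitored \ & $\le7.7\cdot10^4$ \\ \hline
\ Bounty protocol \ & \ private & $\ge5.3\cdot10^6$ \\ \hline
\ Any protocol & \ either & $\le1.2\cdot10^{10}$ \\ \hline
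\end{tabular}
\medskip
\caption{Price of a $0.1\%$ failure probability for risk-neutral nodes, $c=1$ and $p_d=0$.}
\label{tab:eval}
\end{table}

Collusion and bonds reduce the third row to $5.3\cdot10^6/c-2\cdot10^5\,p_d$, until the linear bound of Theorem~\ref{thm:bounty} takes over.
At this failure probability, bonds comparable to the stake therefore remove the guaranteed gain.
At failure probability $1/2$ the bound is $2.6\cdot10^9/c-2\cdot10^5\,p_d$, and such bonds have little effect for small $c$.
We have not optimized the constants.

\section{Discussion and Future Work}
\label{sec:discussion}

\paragraph{\bf The committed client.}
The client must keep the bids secret, pass the bounty to the winner, and leave the answer unused when the lottery returns $\bot$.
A client that could deviate would be tempted to publish and keep the bounty.
Our theorems do not cover such a client, or one that takes bribes.
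The contract gives the client no privilege after a default, so any party that can commit, such as an attested enclave, could run the lottery.
That party need not store the data or act before a default.
Whether quadratic security is possible for $k=\Theta(N)$ without any committed party is open.

\paragraph{\bf Imperfect privacy.}
Suppose that an operator that speaks is caught with probability $\xi$, and a silent one is never accused.
The proof of Theorem~\ref{thm:mon-attack} then applies with $\xi k$ in place of $k$, by paying the operators that are not caught.
So every protocol needs $\xi=O(1/k)$ to be quadratically secure.
We also assume that a node cannot prove that it sent no bid.
Hardware that restricts a node's use of its own key and clue~\cite{darkdao} would violate this assumption.

\paragraph{\bf Small incentives.}
Our guarantees concern exact equilibria.
When no node bids, the only incentive to start is the fee $\delta R$.
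In a deployment, $\delta$ should be large enough for this fee to exceed the real cost of sending a clue.

\paragraph{\bf Several queries.}
We analyze one query against one stake.
If the same stake backs many queries, an adversary could cause a default on a harmless query at a linear price, and then attack the unstaked committee.
A natural remedy is to release the bounty only for the entire stored data.
We leave the analysis of repeated queries to future work.

\appendix

\section{Proofs of Lemmas~\ref{lem:default}--\ref{lem:smooth} and Theorems~\ref{thm:bounty} and~\ref{thm:averse}}
\label{app:bounty}

\begin{proof}[of Lemma~\ref{lem:default}]
Operator $G$ can decline the bond and post all of its clues.
This guarantees $w_G\ge|G|p_s$ and $b_G\ge0$.
Hence, in equilibrium,
\[
np_s\le\sum_G\E[w_G+b_G]\le\E\Bigl[\sum_Gw_G\Bigr]+p_0 .
\]
Every node holds at most $p_s$ coins after the challenge slot.
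If $D$ occurs, at least $M$ rational nodes did not post, and each of them holds only $p_w=p_s-\pb$.
Since $M\pb=2R$,
\[
\sum_Gw_G\le np_s-\ind[D]\Bigl(2R-\frac{41}{40}R\Bigr).
\]
Together these give $\frac{39}{40}R\Pr[D]\le p_0$.
\qed
\end{proof}

For the next two proofs, let $S$ be a set of $N-k+1$ nodes with the smallest bids, so that $T=\sum_{j\in S}t_j$.
For every $a>0$,
\begin{equation}
\label{eq:markov}
\bigl|\{j\in S:\ t_j>aT/M\}\bigr|\le M/a .
\end{equation}
This is Markov's inequality if $T>0$, and the set is empty if $T=0$.

\begin{proof}[of Lemma~\ref{lem:low}]
If $h\ge2$, no bid is capped, and $\rho\ge T=Mh/4\ge M/2$.
Suppose $h<2$.
The set $S$ contains at least $N-k+1-f=M$ rational nodes.
By~\eqref{eq:markov} with $a=2$, at most $M/2$ of them bid more than $h/2$.
The others have $t_j\le h/2<1$, so they are low.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:smooth}]
Primes denote quantities computed from $t'$.
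Since $T$ is the minimum of $\sum_{j\in J}t_j$ over all sets $J$ of size $N-k+1$, we have $0\le T'-T\le\delta$.
Thus $0\le h'-h\le4\delta/M$.
Raising first the cap and then the bid shows that, for every $j$,
\[
0\le\rho'_j-\rho_j\le(h'-h)\,\ind[t_j>h]+\delta\,\ind[j=i].
\]
There are $k-1$ nodes outside $S$.
By~\eqref{eq:markov} with $a=4$, at most $k-1+M/4$ nodes have $t_j>h$.
Summing over $j$,
\[
0\le\rho'-\rho\le\frac{4\delta}{M}\Bigl(k-1+\frac M4\Bigr)+\delta=\kappa\delta .
\]
This gives $P_{t'}(\bot)\ge e^{-\kappa\delta}P_t(\bot)$, which is the claim for $y=\bot$.

Let $g(x)=\int_0^1e^{-xu}\,du$, so that $P_t(j)=\rho_j\,g(\rho)$, including when $\rho=0$.
The integral shows that $g(\rho')\ge e^{-\kappa\delta}g(\rho)$ and $g(\rho)\ge e^{-\rho}$.
Therefore
\[
P_{t'}(j)\ge e^{-\kappa\delta}\rho'_j\,g(\rho)\ge e^{-\kappa\delta}\bigl(P_t(j)+(\rho'_j-\rho_j)P_t(\bot)\bigr).
\]
Finally, suppose that $i$ is low and $t_i>0$.
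Then $t_i\ge\delta$, so $t_i+\delta\le2t_i\le h\le h'$.
Neither $t_i$ nor $t'_i$ is capped, and $\rho'_i-\rho_i=\delta$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bounty}]
Fix a $p_0$-attack.
Failure requires a default.
Lemma~\ref{lem:default} therefore gives $q\le\Pr[D]\le\frac{80}{39}\,p_0/(M\pb)$, which implies the first bound.

\smallskip\noindent\emph{Step 1: counting low nodes.}
Let $\omega$ consist of all random coins of the adversary and the operators.
It determines whether $D$ occurs.
On $D$, it also determines the bids $t$ and all claims in slot~3 other than the client's, since these claims are chosen before $y$ is seen.
Let $H$ be the event that $D$ occurs and no party other than the client publishes the answer.
The protocol fails exactly when $H$ occurs and $y=\bot$, so $q=\E[\ind[H]P_t(\bot)]$.
For a rational node $i$, define
\[
\pi_i=\E\bigl[\ind[H,\ i\text{ is low}]\,P_t(\bot)\bigr].
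\]
By Lemma~\ref{lem:low}, for every $t$, the number of low rational nodes times $P_t(\bot)$ is at least $\frac M2(P_t(\bot)-e^{-M/2})$.
Hence, summing over the rational nodes,
\begin{equation}
\label{eq:sum-pi}
\sum_i\pi_i\ge\frac M2\bigl(q-e^{-M/2}\Pr[D]\bigr).
\end{equation}

\noindent\emph{Step 2: a deviation.}
Fix a rational node $i$ and its operator $G$.
Let $D_i$ be the event that $D$ occurs and $t_i<1$.
Consider the following deviation.
On $D_i$, the operator sends the clue of node $i$ with the bid $t_i+\delta$.
In all other respects it follows its equilibrium strategy as though it had bid $t_i$, ignoring the extra fee if $t_i=0$.
If it then observes an outcome that is impossible under the bid $t_i$, it sends no further messages.

The bid and the fee are private.
For fixed $\omega$, the deviation therefore affects the views of the other parties only through the draw $y$, whose law changes from $P_t$ to $P_{t'}$.
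Given $(\omega,y)$, the rest of the play is the same with and without the deviation.
On $D$, define
\[
X_G(\omega,y)=(\text{bounty paid to }G)+b_G+|G|p_d .
\]
For draws with $P_t(y)=0$ we use the value under the deviation, which does not affect equilibrium expectations.
We always have $X_G\ge0$.
On $H$, the client's claim is the only one, so $X_G(\omega,i)\ge R$.

The remaining parts of the payoff are unchanged, except for the extra fee.
Given $\omega\in D_i$, the expected gain from the deviation is thus
\[
\sum_y\bigl(P_{t'}(y)-P_t(y)\bigr)X_G(\omega,y)+\delta R\,\ind[t_i=0].
\]
We apply Lemma~\ref{lem:smooth} to the sum.
When $t_i=0$, we also use $\delta R\ge e^{-\kappa\delta}\delta R\,P_t(\bot)$ for the fee.
In all cases, the gain is at least
\[
-(1-e^{-\kappa\delta})\sum_yP_t(y)X_G(\omega,y)+e^{-\kappa\delta}\,\delta R\,P_t(\bot)\,\ind[H,\ i\text{ is low}].
\]
In equilibrium, the expected gain is at most zero.
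If $H$ occurs and $i$ is low, then $D_i$ occurs.
Taking expectations and using $X_G\ge0$, we obtain
\[
\delta R\,\pi_i\le(e^{\kappa\delta}-1)\,\E\bigl[\ind[D]X_G\bigr].
\]
Since $\kappa\le4N$ and $\delta\le1/(40N)$, we have $\kappa\delta\le0.1$, and so $e^{\kappa\delta}-1\le1.06\,\kappa\delta$.
Thus
\begin{equation}
\label{eq:per-node}
R\,\pi_i\le1.06\,\kappa\,\E\bigl[\ind[D]X_G\bigr].
\end{equation}

\noindent\emph{Step 3: summing.}
The bounty is at most $R$ in total, and $b_G+|G|p_d\ge0$ also holds outside $D$.
Using Lemma~\ref{lem:default},
\[
\sum_G\E\bigl[\ind[D]X_G\bigr]\le R\Pr[D]+p_0+np_d\le2.03\,(p_0+np_d).
\]
Now sum~\eqref{eq:per-node} over the rational nodes.
Each operator appears at most $c$ times.
Combining with~\eqref{eq:sum-pi},
\[
q\le\frac{2\cdot1.06\cdot2.03\;\kappa c\,(p_0+np_d)}{MR}+e^{-M/2}\Pr[D].
\]
The numerical constant is below $4.31$.
As $e^{-M/2}\le1/M$ and $\kappa c\ge2$, Lemma~\ref{lem:default} bounds the last term by $0.52\,\kappa c\,p_0/(MR)$.
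Hence $q\le5\kappa c\,(p_0+np_d)/(MR)$.
Substituting $R=M\pb/2$ gives the second bound.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:averse}]
We use the notation and the deviation of the previous proof.
Inequality~\eqref{eq:sum-pi} does not depend on the utilities, so it still holds.
Let $Y_i(\omega,y)\ge0$ be $w_i+b_i$, not counting the extra fee earned by the deviation.
On $H$ we have $Y_i(\omega,i)\ge R$.
On $D_i$, the deviating node ends with $Z_i=Y_i+\delta R\,\ind[t_i=0]$ coins.
All expectations below are under the equilibrium distribution.
Lemma~\ref{lem:smooth} and the equilibrium condition give
\[
e^{\kappa\delta}\,\E\bigl[\ind[D_i]Y_i^\nu\bigr]\ge\E\bigl[\ind[D_i]Z_i^\nu\bigr]+\delta R^\nu\,\E\bigl[\ind[H,\ i\text{ is low},\ t_i>0]\,P_t(\bot)\bigr].
\]
We claim that, for every $x\ge0$,
\[
(x+\delta R)^\nu-x^\nu\ge\frac{\nu\delta}{2}\,(R^\nu-x^\nu).
\]
If $x>R$, the right side is negative.
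If $x\le R$, concavity shows that the left side is at least $R^\nu((1+\delta)^\nu-1)\ge R^\nu\nu\delta/2$.

Subtract $\E[\ind[D_i]Y_i^\nu]$ from both sides of the first inequality, and apply the claim on the event $t_i=0$.
This gives
\begin{align*}
\Bigl(e^{\kappa\delta}-1+\frac{\nu\delta}2\Bigr)\E[Y_i^\nu]
&\ge\frac{\nu\delta}2R^\nu\Pr[D,\ t_i=0]\\
&\qquad+\delta R^\nu\,\E\bigl[\ind[H,\ i\text{ is low},\ t_i>0]\,P_t(\bot)\bigr]\\
&\ge\frac{\nu\delta}2R^\nu\,\pi_i .
\end{align*}
The coefficient on the left is at most $2\kappa\delta$, so $\pi_i\le(4\kappa/\nu)\,\E[Y_i^\nu]/R^\nu$.
The expectations $\E[Y_i]$ of the $n$ rational nodes sum to at most $W+p_0$.
By Jensen's inequality,
\[
\sum_i\pi_i\le\frac{4\kappa n}{\nu}\Bigl(\frac{W+p_0}{nR}\Bigr)^\nu .
\]
The theorem now follows from~\eqref{eq:sum-pi}.
\qed
\end{proof}

\section{Proofs of Theorems~\ref{thm:ceiling} and~\ref{thm:mon-attack}}
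\label{app:attacks}

Throughout this appendix, the adversary and its nodes are silent while the protocol runs.
A \emph{basic attack of price $B$} is an adversary that uses no bonds, together with a partition and an equilibrium in which the failure probability is at least $1/2$ and $\E[b_G]\le B|G|$ for every operator $G$.
We first show how to fit a basic attack to any budget.

\begin{lemma}
\label{lem:scale}
If a DAC protocol has a basic attack of price $B>0$, then it has a $p_0$-attack with failure probability at least $\alpha/2$, where
\[
\alpha=\min\left\{1,\ \frac{p_0}{2W},\ \frac{p_0+np_d}{2nB}\right\}.
\]
\end{lemma}

\begin{proof}
Use the partition of the basic attack.
Let $\sigma^0$ be a Nash equilibrium of the finite game without bribes, and let $v_G$ be the expectation of $w_G$ under $\sigma^0$.
By P1, $v_G\ge0$ and $\sum_Gv_G\le W$.
Add a nonnegative constant to each transfer of the basic attack, so that its expectation becomes exactly $B|G|+v_G$.
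This preserves the equilibrium.

Let $\phi=\min\{p_d,\alpha B\}$.
The adversary asks every operator to lock its bond.
If any operator declines, the adversary tells all of them so and makes no transfers, and the operators play $\sigma^0$.
If all accept, it charges each operator $\phi|G|$, tosses a coin, and tells all of them the result.
With probability $\alpha$, the modified basic attack is played.
Otherwise there are no further transfers, and the operators play $\sigma^0$.

The play in each branch is an equilibrium of that branch.
An operator that declines therefore gets at most $v_G$.
An operator that accepts gets at least
\[
(1-\alpha)v_G+\alpha\bigl(B|G|+v_G\bigr)-\phi|G|\ \ge\ v_G .
\]
So it is an equilibrium for all to accept, and the failure probability is at least $\alpha/2$.
The expected net transfer is
\[
\alpha\sum_Gv_G+n(\alpha B-\phi)\le\alpha W+\max\{0,\ n\alpha B-np_d\}\le\frac{p_0}2+\frac{p_0}2 ,
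\]
by the choice of $\alpha$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ceiling}]
By Lemma~\ref{lem:scale}, it suffices to give a basic attack of price $6W/c$.

Split the rational nodes as evenly as possible among $m=\lceil n/c\rceil$ operators.
Each has at most $c$ nodes.
Each also has at least $c/2$ nodes.
Indeed, $n=c$ if $m=1$, and if $m\ge2$ then $n/m\ge((m-1)c+1)/m\ge(c+1)/2$, so $\lfloor n/m\rfloor\ge c/2$.

After the protocol ends, the adversary asks each operator $G$ for a report $\hat w_G$ from the finite set of possible values of $w_G$.
A missing report counts as zero.
It pays
\[
b_G=2W\cdot\ind[\text{failure}]+\sum_{G'\ne G}\hat w_{G'}\ \ge\ 0 .
\]
By P2, every operator is able to report truthfully.
If all operators other than $G$ do so after every history, then, whatever $G$ does or reports, its payoff $w_G+b_G$ equals
\[
V=2W\cdot\ind[\text{failure}]+\sum_{G'}w_{G'} .
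\]
Let $\sigma$ be a pure strategy profile for the protocol that maximizes $\E[V]$.
It exists because the game is finite.
No unilateral deviation can increase $\E[V]$, so $\sigma$ followed by truthful reports is a Nash equilibrium.

If all operators are silent, the protocol fails by P3, and $V\ge2W$ by P1.
Let $q$ be the failure probability under $\sigma$.
Then $2W\le\E[V]\le2Wq+W$, so $q\ge1/2$.
Finally, in this equilibrium $b_G\le3W\le(6W/c)\,|G|$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mon-attack}]
By Lemma~\ref{lem:scale}, it suffices to give a basic attack of price $B=2W/k$.
Take any partition.
The adversary pays $B|G|$ to operator $G$ if $G$ is silent, and nothing otherwise.
Consider any Nash equilibrium of the resulting finite game.
Silence guarantees a payoff of at least $B|G|$, so
\[
\E[w_G]+B|G|\Pr[G\text{ is silent}]\ge B|G| .
\]
Equivalently, $B|G|\Pr[G\text{ is not silent}]\le\E[w_G]$.
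Let $J$ be the number of clues held by the operators that are not silent.
Summing over $G$ and using P1 gives $B\,\E[J]\le W$, that is, $\E[J]\le k/2$.
By P3, success requires $J\ge k$.
By Markov's inequality, this has probability at most $1/2$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:mon-protocol}}
\label{app:sharing}

\begin{proof}
The sharing protocol pays out at most $R$, and only after a default.
The first bound thus follows from Lemma~\ref{lem:default}.

For the second bound, fix an operator $G$.
After a default, suppose that $a_G$ of its nodes and $o_G$ other nodes send their clues.
Its reward is
\[
\frac{R\,a_G}{\max\{a_G+o_G,\ k+c\}},
\]
which is nondecreasing in $a_G$.
Consider the deviation in which $G$ sends all of its clues after a default.
The other nodes act in the same slot, so $o_G$ is unchanged, and the reward never decreases.
If the equilibrium play would have failed, then $o_G\le k-1$, so $|G|+o_G\le k+c$.
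In that case the reward increases by $R(|G|-a_G)/(k+c)$.

The transfer after the deviation is at least $-|G|p_d$.
Since the deviation is not profitable,
\[
\E[b_G]+|G|p_d\ \ge\ \frac{R}{k+c}\,\E\bigl[\ind[\text{failure}]\,(|G|-a_G)\bigr].
\]
When the protocol fails, $\sum_G(|G|-a_G)\ge n-(k-1)=M$.
Summing over the operators gives $p_0+np_d\ge qMR/(k+c)$.
Substituting $R=M\pb/2$ completes the proof.
\qed
\end{proof}

\end{document}
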